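# Narrow Message-Passing GNNs See Only Trees: Exact Limits of OOD Link Prediction in Larger Test Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how well message-passing node embeddings can predict links in large sparse graphon random graphs, with no restriction on the aggregator or the smoothness of the network. Consider $N$ nodes, degrees of order $d$, $T$ layers and hidden states of $B$ bits. We first prove a non-asymptotic bound showing that every such network, even with random node features, behaves as it would on a random tree until $Bd^T$ is roughly $N$. Neighborhoods stop being trees at $d^T\approx\sqrt N$, so for narrow networks this doubles the depth up to which the tree approximation holds. We then compute the limiting optimal link prediction risk for every continuous positive graphon, when $\log^3N\le d=N^{o(1)}$. The risk has three phases, separated by sharp thresholds in depth, hidden width and embedding size. The best predictor recovers the graphon up to color refinement, up to automorphism orbits, or completely. Permutation-equivariant networks and networks with random features have the same limits.

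## 1 Introduction

A common way to find missing links is to embed every node with a graph message-passing neural network (gMPNN) and to score a pair of nodes from the two embeddings. In inductive tasks the network is trained on one graph and deployed on another, which may be far larger.

Zhou, Kutyniok and Ribeiro [1] showed that this out-of-distribution (OOD) deployment can fail. On dense graphon samples, a fixed Lipschitz network with normalized sum aggregation converges to a continuous network that cannot tell isomorphic blocks apart. They asked whether equivariant networks can exploit the asymmetries of a sampled graph, and they left max aggregation and positional embeddings open. Their argument uses smoothness in an essential way, so it does not say whether a different network could avoid the failure.

We study the following questions: *At what test size does every message-passing network of a given depth and width fail? What can it still predict beyond that size? Do positional embeddings postpone the failure?*

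*The tree barrier.* In sparse graphs one limit applies to all architectures. If $N\gg d^{2T}$, the neighborhoods of two nodes are disjoint trees, and they carry only the information found by color refinement. This argument stops when $d^T$ exceeds $\sqrt N$. Two neighborhoods then share many nodes, and with random identifiers they can reveal the link probability.

*Beyond the barrier.* We show that a narrow network cannot use this information. Its embeddings have the same law as on independent trees as soon as $N$ exceeds roughly $Bd^T$. No symmetry of the graphon is needed. Symmetry causes a second, separate obstruction, which depends on the size of the final embedding.

**Contributions.**

1. We prove a tree approximation for all gMPNNs with $B$-bit hidden states (Theorem 1). For $d\ge\log N$ and $B=N^{o(1)}$, it holds up to depth $(1-o(1))\log_dN-1$, essentially the typical distance between nodes. It covers sum, mean, max and attention aggregators, and random node features.
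2. We prove that short embeddings of two nodes are nearly independent, however wide the hidden layers are (Theorem 2).
3. We give matching constructions, which determine the limiting optimal risk graphon by graphon (Theorem 3). They can be made deterministic and permutation equivariant.

The lower bounds concern sparse graphs. They are vacuous in the dense case $d=N$ of [1].

## 2 Preliminaries

Logarithms are natural unless a base is shown. We write $\mathcal L(\cdot)$ for a law and TV for total variation distance. All proofs are in the Appendix.

**Definition 1 (Random graph model).** Let $(\mathcal X,\mu)$ be a standard probability space, $W:\mathcal X^2\to[0,1]$ a symmetric measurable graphon, and $f:\mathcal X\to\mathbb R^{F_0}$ a measurable signal. Given $d\le N$, put $\rho=d/N$. Draw $X_1,\dots,X_N$ i.i.d. from $\mu$, and join each pair $u,v$ independently with probability $\rho W(X_u,X_v)$. We observe the resulting test graph $G$ and the features $f(X_v)$.

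### 2.1 Node embeddings with bounded states

**Definition 2 (gMPNN).** Give the nodes i.i.d. uniform seeds $\xi_v\in[0,1]$. A gMPNN of depth $T\ge1$ computes

$$
h_v^{(0)}=\Psi^{(0)}(f(X_v),\xi_v),\qquad
h_v^{(t)}=\Psi^{(t)}\Big(f(X_v),\xi_v,h_v^{(t-1)},\{\!\{h_u^{(t-1)}:u\sim v\}\!\}\Big),
$$

where the $\Psi^{(t)}$ are arbitrary measurable maps and $\{\!\{\cdot\}\!\}$ is a multiset. The embedding of $v$ is $Z_v=h_v^{(T)}$. The network has *hidden width* $B$ if $h^{(0)}_v,\dots,h^{(T-1)}_v\in\{0,1\}^B$, and *output size* $B_{\rm out}$ if $Z_v\in\{0,1\}^{B_{\rm out}}$. It is *structural* if it ignores the seeds, and *positional* in general.

Structural networks are deterministic and permutation equivariant. A network with $F$ channels stored at $p$ bits each has $B=Fp$.

**Definition 3 (Link prediction risk).** A network with a $[0,1]$-valued link function $\eta$ has risk

$$
\mathcal R=\mathbb E\big(\eta(Z_1,Z_2)-W(X_1,X_2)\big)^2 .
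$$

The maps $\Psi^{(t)}$ and $\eta$ may depend on $W,f,N$ and $d$. Our lower bounds therefore hold after any training on data independent of the test graph.

### 2.2 Trees, colors and orbits

**Definition 4 (Poisson tree).** The root has type $X\sim\mu$. The children of a node of type $x$ have types forming a Poisson process of intensity $d\,W(x,y)\mu(\mathrm dy)$. Nodes receive features and seeds as before. We write $Z^{\rm tree}$ for the embedding of the root.

**Definition 5 (Color average).** Let $\mathcal Wg(x)=\int W(x,y)g(y)\mu(\mathrm dy)$. Let $\mathcal C$ be the smallest $\sigma$-field for which $f$ is measurable and $\mathcal W$ maps bounded $\mathcal C$-measurable functions to $\mathcal C$-measurable functions. Put $W_{\rm col}=\mathbb E[W\mid\mathcal C\otimes\mathcal C]$.

This is color refinement (1-WL) for graphons [4, 5]. If $f$ and the degree $\mathcal W1$ are constant, then $W_{\rm col}$ is constant.

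**Assumption 1.** The space $\mathcal X$ is compact metric, $\mu$ has full support, $W$ and $f$ are continuous, and $W\ge\kappa>0$. No two distinct points have the same pair $(W(x,\cdot),f(x))$.

The last condition can always be arranged by merging points. The assumption covers all stochastic block models (SBMs) with positive entries. Theorems 1 and 2 do not need it.

Under Assumption 1, the metric

$$
\varrho(x,y)=\|W(x,\cdot)-W(y,\cdot)\|_\infty+|f(x)-f(y)|
$$

induces the topology of $\mathcal X$. The homeomorphisms preserving $\mu$, $W$ and $f$ form a closed group $\Gamma$ of $\varrho$-isometries, so $\Gamma$ is compact.

**Definition 6 (Orbit average).** Put $W_{\rm orb}(x,y)=\iint W(gx,g'y)\,\mathrm dg\,\mathrm dg'$, with Haar probability measure on $\Gamma$.

The isomorphic blocks of [1] lie in one orbit. Sets in $\mathcal C$ are $\Gamma$-invariant, so $\|W-W_{\rm col}\|_2\ge\|W-W_{\rm orb}\|_2$.

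## 3 Tree behavior of narrow gMPNNs and its drawbacks

### 3.1 Convergence to the Poisson tree beyond the tree-like radius

**Theorem 1 (Narrow networks see only trees).** *There is an absolute constant $C$ with the following property. For every model in Definition 1 with $d\ge\log N$, and every gMPNN of depth $T$ and hidden width $B$,*

$$
\mathrm{TV}\Big(\mathcal L(X_1,Z_1,X_2,Z_2),\ \mathcal L(X,Z^{\rm tree})^{\otimes2}\Big)
\le\varepsilon_1:=C^T\big(\min\{B,d^{T-1}\}+\log N\big)\frac{d^{T+1}}N .
$$

The term $d^{T-1}$ in the minimum gives the classical range $d^{2T}\ll N$. The term $B$ applies even when the neighborhoods contain polynomially many cycles.

The proof rests on a communication bound (Lemma 3). Two parties each see a radius-$t$ neighborhood. With $b$ bits of interaction, they can tell whether they are in the same graph or in independent graphs only with advantage about $bd^t/N$. A node communicates little with each neighbor, so its neighbors can be moved into independent copies of the graph. Repeating this at every level turns the graph into a tree. The errors can be summed because the communication bound is linear in $d^t/N$.

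The same lemma applies when only the output is short.

**Theorem 2 (Short embeddings are independent).** *For $d\ge\log N$ and every gMPNN of depth $T$ and output size $B_{\rm out}$, with unrestricted hidden states,*

$$
\mathrm{TV}\Big(\mathcal L(X_1,Z_1,X_2,Z_2),\ \mathcal L(X_1,Z_1)^{\otimes2}\Big)
\le\varepsilon_2:=C^T(B_{\rm out}+\log N)\frac{d^T}N .
$$

### 3.2 The hardness of OOD link prediction using node embeddings

**Corollary 1.** *For the networks of Theorems 1 and 2 and every link function:*

*(a) $\mathcal R\ge\|W-W_{\rm col}\|_2^2-\varepsilon_1$.*

*(b) Under Assumption 1, $\mathcal R\ge\|W-W_{\rm orb}\|_2^2-\varepsilon_2$.*

*(c) Suppose $f$ is constant and $\mathcal W1\equiv w>0$. Let negative examples have the law of $(Z_1,Z_2)$, and let positive examples have that law reweighted by $W(X_1,X_2)/w$. Then the area under the ROC curve is at most $\frac12+\varepsilon_1/w$.*

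Thus, on any graphon of constant degree with no features, a trained network is reduced to random guessing once $N\gg C^T(B+\log N)d^{T+1}$. Neither max aggregation nor random features prevent this.

## 4 Wider gMPNNs and their advantages

The two obstructions of Corollary 1 are the only ones. Let $\mathcal R_N^{\rm pos}$ and $\mathcal R_N^{\rm str}$ be the infima of the risk over positional and structural networks with given depth, hidden width and output size.

**Theorem 3 (The three phases of link prediction).** *Let Assumption 1 hold, and fix $\tau,\beta,\gamma>0$. Suppose that*

$$
\log^3N\le d=N^{o(1)},\qquad T=(\tau+o(1))\log_dN,\qquad B=\lceil N^\beta\rceil,\qquad B_{\rm out}=\lceil N^\gamma\rceil .
$$

*Put $\tau_1=\max\{\frac12,1-\beta\}$ and $\tau_2=\max\{\tau_1,1-\gamma\}$. Then*

$$
\lim_{N\to\infty}\mathcal R_N^{\rm pos}=\lim_{N\to\infty}\mathcal R_N^{\rm str}=
\begin{cases}
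\|W-W_{\rm col}\|_2^2,&\tau<\tau_1,\\[2pt]
\|W-W_{\rm orb}\|_2^2,&\tau_1<\tau<\tau_2,\\[2pt]
0,&\tau>\tau_2 .
\end{cases}
$$

In particular, the width thresholds in Theorems 1 and 2 are optimal up to factors $N^{o(1)}$.

Hidden width and output size play different roles. Hidden width lets a node use the cycles around it to identify its own orbit. Output size lets two nodes determine their relative position within their orbits. Equivariance costs nothing at this scale: two layers extract enough asymmetry from the sampled graph to replace the seeds.

**Implications for SBMs.** Take three blocks of masses $\frac14,\frac14,\frac12$, no features, and connection matrix

$$
\begin{pmatrix}0.7&0.1&0.2\\0.1&0.7&0.2\\0.2&0.2&0.4\end{pmatrix}.
$$

All degrees equal $0.3$, and only the first two blocks are isomorphic. For $B=N^{0.4}$ and $B_{\rm out}=N^{0.1}$, Theorem 3 gives the following.

| Depth exponent | What the best predictor resolves | Limiting risk |
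|---|---|---|
| $\tau<0.6$ | Nothing | $0.0325$ |
| $0.6<\tau<0.9$ | Block 3 against blocks 1 and 2 | $0.0225$ |
| $\tau>0.9$ | All link probabilities | $0$ |

## 5 Further Related Work

**GNNs on random graphs.** The distinction between structural and positional embeddings is developed in [2]. Keriven and Vaiter [3] describe the limiting function spaces of GNNs with positional encodings. The closest positive result is by Chung, Saberi and Austern [6]. They obtain consistent link prediction with random features of dimension $\Omega(N/d)$, for graphons with finitely many distinct eigenvalues. They also show that a Lipschitz GCN fails on graphons of constant degree. Theorem 3 gives the optimal width exponent at each depth exponent, over all networks.

**Lower bounds.** Loukas [7] derives worst-case depth–width bounds from distributed computing. Nerem et al. [8] prove limitations of uniformly Lipschitz networks with random features on constructed graph families. Standard analyses of local algorithms on sparse SBMs couple neighborhoods with trees [9, 10], which requires $d^T\ll\sqrt N$. We know of no earlier tree approximation for general bounded-width message passing beyond this radius.

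**Techniques.** Lemma 1 follows the rectangle method [11] and the use of Hellinger distance in communication complexity [12]. Interactive bounds for product sources appear in [13]. Lemma 2 uses Shearer's inequality as in the theory of read-$k$ families [14].

Our constructions combine known ideas. Anchors and neighborhood sketches appear in [15, 16, 17], and path counts and combinations of several path lengths in [18, 19, 20]. Lovász and Szegedy [21] characterized graphon orbits by rooted homomorphism densities. Identifying nodes by the degrees of their neighbors is also a known device [22].

## 6 Conclusions

For message-passing node embeddings on sparse graphs, the critical test size is roughly the hidden width times the size of the receptive field, unless the tree barrier comes first. Beyond it, every network predicts no better than color refinement. Below it, the output size decides whether the symmetries of the graphon can be resolved.

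Theorem 3 does not cover the phase boundaries, bounded degrees or polynomial degrees. Its positive part shows that good networks exist, and does not show that gradient descent finds them. Globally computed encodings, such as Laplacian eigenvectors, lie outside Definition 2.

# Appendix

Appendix A fixes notation. Appendix B proves the communication bound. Appendix C proves Theorems 1 and 2 and Corollary 1. Appendix D proves Theorem 3.

## A Definitions and notations

In Appendices B and C, the letter $C$ denotes an absolute constant that may change between statements. By enlarging it we may assume that $N$ is large.

Let $H^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. We use the following standard facts.

**(F1)** $H$ is a metric and satisfies data processing. Also $H^2\le\mathrm{KL}$ and $H^2\le2\,\mathrm{TV}$.

**(F2)** A joint law within $x$ of some product law, in $H$ or in TV, is within $3x$ of the product of its own marginals. This follows from the triangle inequality.

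**(F3)** (Shearer's inequality.) Let $P$ be a law on $\{\pm1\}^m$ and $U$ the uniform law. If a random set $J$ contains each coordinate with probability at most $\delta$, the marginals on $J$ satisfy $\mathbb E_J\,\mathrm{KL}(P_J\|U_J)\le\delta\,\mathrm{KL}(P\|U)$.

**(F4)** Put $\Delta=\lceil10d\rceil$, where $d\ge\log N$. A sum of independent Bernoulli variables with total mean at most $d$ exceeds $\Delta$ with probability at most $(ed/\Delta)^\Delta\le N^{-13}$.

The **host graph** $\mathsf G_n$ is the Erdős–Rényi graph on $n$ nodes with edge probability $\rho=d/N$. Nodes carry i.i.d. marks $(X_v,\xi_v)$, and edges carry i.i.d. uniform marks $U_{uv}\in[0,1]$. Keeping the edges of $\mathsf G_N$ with $U_{uv}<W(X_u,X_v)$ produces $G$.

The **$t$-view** from an ordered tuple of roots consists of the nodes within distance $t$ of the roots and the edges incident to nodes at distance less than $t$. It includes all marks, and is taken up to isomorphism fixing each root.

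A **$b$-bit protocol** between Alice and Bob may use public randomness. For each value of that randomness, it partitions the pairs of inputs into at most $2^b$ measurable rectangles, called transcripts. Its outcome is the public randomness together with the transcript.

## B A communication bound for two neighborhoods

### B.1 Preparation

The first lemma turns a bound for single messages into a bound for interactive protocols. It also converts squared Hellinger distance into total variation without taking a square root.

**Lemma 1.** *Let $V_A,V_B$ be conditionally independent given $O$. Suppose that*

$$
H^2\big(\mathcal L(Y,O),\mathcal L(Y)\otimes\mathcal L(O)\big)\le\varepsilon
$$

*whenever $Y$ takes at most $2^b$ values and is a function of $V_A$ alone or of $V_B$ alone. Then the outcomes of any $b$-bit protocol under $\mathcal L(V_A,V_B)$ and under $\mathcal L(V_A)\otimes\mathcal L(V_B)$ are within $4\varepsilon$ in total variation.*

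*Proof.* Fix the public randomness. Let $P(\pi)$ and $Q(\pi)$ be the probabilities of a transcript $\pi=E_\pi\times F_\pi$ under the joint and product laws. For $Q(\pi)>0$, let $u_\pi$ and $v_\pi$ be the densities of $\mathcal L(O\mid V_A\in E_\pi)$ and $\mathcal L(O\mid V_B\in F_\pi)$ with respect to $\mathcal L(O)$. Conditional independence and Jensen's inequality give

$$
\frac{P(\pi)}{Q(\pi)}=\mathbb E[u_\pi v_\pi]\ge\big(\mathbb E\sqrt{u_\pi v_\pi}\big)^2
=\Big(1-\tfrac12H^2(u_\pi,v_\pi)\Big)^2\ge1-2H^2(u_\pi,1)-2H^2(v_\pi,1).
$$

Hence

$$
\mathrm{TV}(P,Q)=\sum_\pi(Q(\pi)-P(\pi))_+\le2\sum_\pi Q(\pi)\big(H^2(u_\pi,1)+H^2(v_\pi,1)\big).
$$

Fix an input $y$ of Bob. The sets $E_\pi$ with $y\in F_\pi$ partition Alice's inputs into at most $2^b$ cells. By hypothesis,

$$
\sum_{\pi:\,y\in F_\pi}\mathbb P(V_A\in E_\pi)H^2(u_\pi,1)\le\varepsilon .
$$

Integrating over $y\sim\mathcal L(V_B)$ gives $\sum_\pi Q(\pi)H^2(u_\pi,1)\le\varepsilon$. The other sum is symmetric. ∎

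The second lemma bounds the effect of a short message on an adaptive exploration. A *hybrid* of two vectors $\omega,\omega'$ takes each coordinate from one or the other.

**Lemma 2.** *Let $P_0$ be a product law on finitely many coordinates. Let $\omega\sim P_1$, $\omega'\sim P_0$ and $R$ be independent. Let $Y$ be a function of $\omega$ with at most $2^b$ values, and let $O(\cdot,R)$ be a measurable observable.*

*Let $\mathcal E$ be an event determined by $(\omega,\omega')$, and let $J=J(\omega,\omega',R)$ be a set of coordinates. Assume that both are unchanged when a coordinate is exchanged between $\omega$ and $\omega'$. Assume also that on $\mathcal E$:*

*(i) two hybrids that make the same choices on $J$ have the same value of $O(\cdot,R)$;*

*(ii) each coordinate lies in $J$ with probability at most $\delta$ over $R$.*

*Then*

$$
H^2\Big(\mathcal L(Y,O(\omega,R)),\ \mathcal L(Y)\otimes\mathcal L(O(\omega',R))\Big)\le4\delta\big(b+\mathrm{KL}(P_1\|P_0)\big)+2\,\mathbb P(\mathcal E^c).
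$$

*Proof.* Draw independent uniform signs $\zeta_e$. Let $\Omega_e=(\omega_e,\omega'_e)$ if $\zeta_e=1$, and $\Omega_e=(\omega'_e,\omega_e)$ otherwise. Given $\Omega$, the signs $\zeta$ select $\omega$ and the signs $-\zeta$ select $\omega'$. The event $\mathcal E$ is determined by $\Omega$, and $J$ by $(\Omega,R)$.

If $\omega$ had law $P_0$, then $\zeta$ would be uniform and independent of $\Omega$. The chain rule therefore gives

$$
\mathbb E\,\mathrm{KL}\big(\mathcal L(\zeta\mid Y,\Omega)\,\|\,U\big)
\le\mathbb E\,\mathrm{KL}\big(\mathcal L(\omega\mid Y)\,\|\,P_0\big)
=I(Y;\omega)+\mathrm{KL}(P_1\|P_0)\le b+\mathrm{KL}(P_1\|P_0).
$$

Condition on $(Y,\Omega,R)$. Since the uniform law is invariant under negation, (F1) gives

$$
H^2\big(\mathcal L(\zeta_J),\mathcal L(-\zeta_J)\big)\le4\,\mathrm{KL}\big(\mathcal L(\zeta_J)\,\|\,U_J\big).
$$

On $\mathcal E$, by (i), the same bound holds for the conditional laws of $O(\omega,R)$ and $O(\omega',R)$. Off $\mathcal E$ we use $H^2\le2$.

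The variable $R$ is independent of $(Y,\Omega,\zeta)$. Average over $R$ using (F3), and then over $(Y,\Omega)$. Data processing finishes the proof, because $O(\omega',R)$ is independent of $Y$. ∎

### B.2 The bound

**Lemma 3.** *Let $N/2\le n\le N$, $d\ge\log N$ and $t\ge0$. Alice and Bob independently choose uniform tuples of $r$ distinct roots and receive their $t$-views. In one experiment both views come from the same $\mathsf G_n$. In the other they come from independent copies. For every $b$-bit protocol, the total variation distance between the two outcomes is at most*

$$
C^{t+1}\,\frac{rd^t}N\,\big(\min\{b,rd^t\}+\log N\big).
$$

*Proof.* Put $\delta=11r(4\Delta)^t/N$. We may assume $\delta\le1$, since otherwise the bound is trivial.

**Step 1: padding.** We enlarge the views so that their layers have deterministic sizes. Let $\mathbb A$ be the disjoint union of index sets $A_0,\dots,A_t$ of sizes $a_s=r\Delta^s$. Then $|\mathbb A|\le2r\Delta^t<n$. Call $\mathbb A^\circ=\mathbb A\setminus A_t$ the interior.

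Alice builds an injection $\varphi$ from $\mathbb A$ to the nodes. She maps $A_0$ to her roots. Given layers $0,\dots,s$ with $s<t$, she takes the $m_s$ unused neighbors of $\varphi(A_s)$. If $m_s>a_{s+1}$, she aborts. Otherwise she adds uniformly chosen unused nodes until she has $a_{s+1}$, and orders them uniformly to form $\varphi(A_{s+1})$.

Her padded view $V_A$ is the marked graph on $\mathbb A$ formed by all edges meeting $\varphi(\mathbb A^\circ)$. It determines her $t$-view. Bob builds $\psi$ and $V_B$ in the same way, with independent randomness.

An abort requires a degree larger than $\Delta$, which has probability at most $N^{-12}$ by (F4). Let $\widetilde{\mathbb P}$ be the law of the first experiment conditioned on no abort. Replacing the two experiments by $\widetilde{\mathbb P}$ and the product of its marginals costs $O(N^{-12})$ in total variation.

**Step 2: conditional independence.** Let $M=\{(x,y):\varphi(x)=\psi(y)\}$ be the matching between the views. A party *sees* a pair of nodes if the pair meets that party's interior. Let the overlap $O$ consist of $M$, the marks of the matched nodes, and the status and mark of every pair of matched nodes seen by both parties.

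We claim that $V_A$ and $V_B$ are independent given $O$ under $\widetilde{\mathbb P}$.

First ignore the marks. Let $\alpha$ be a possible padded view. Fix an injection $\varphi$ and a host graph whose edges meeting $\varphi(\mathbb A^\circ)$ are exactly $\varphi(\alpha)$. The probability that Alice selects $\varphi$ depends only on the numbers $m_s$, which $\alpha$ determines. Call this probability $w(\alpha)$.

Views $\alpha,\alpha'$ and a matching $M$ can occur together exactly when:

- they agree on the pairs of matched nodes seen by both parties;
- $\alpha$ has no edge from a node matched into Bob's interior to an unmatched node;
- the symmetric condition holds for $\alpha'$.

In that case, summing over the injections that induce $M$, the probability of $(\alpha,\alpha',M)$ is proportional to

$$
w(\alpha)\,w(\alpha')\,\frac{n!}{(n-2|\mathbb A|+|M|)!}
\Big(\frac\rho{1-\rho}\Big)^{e(\alpha)+e(\alpha')-e_0}(1-\rho)^{L}.
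$$

Here $e(\cdot)$ counts edges, $e_0$ is the number of common edges, and $L$ is the number of pairs seen by at least one party. Both $e_0$ and $L$ are determined by the unmarked overlap. For a fixed unmarked overlap, the weight and the three conditions factor into a function of $\alpha$ times a function of $\alpha'$.

The explorations ignore marks. Given the unmarked data, the marks are independent, and those shared by both views are recorded in $O$. This proves the claim.

**Step 3: Alice's graph is close to a product in relative entropy.** In this step and the next, condition only on Alice not aborting. Relabel the nodes so that $\varphi$ is the identity, and list the remaining nodes, denoted $A_\infty$, in uniform order. The relabeled host graph $\omega$ is described by three kinds of coordinates:

- the mark of each node;
- the status and mark of each pair inside some $A_s$ with $s<t$, or inside $A_t\cup A_\infty$;
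- for each $v\in A_{s+1}$ with $s<t$, its *parent set*, meaning its marked edges to $A_s$.

There are no other edges. Let $P_1$ be the law of $\omega$. The first two kinds of coordinates are independent with their original laws, and independent of the parent sets.

Put $n_s=n-a_0-\dots-a_s$ and $p_s=1-(1-\rho)^{a_s}$. Independently for each $s$, the number $m_s$ is $\mathrm{Bin}(n_s,p_s)$ conditioned to be at most $a_{s+1}$. A uniform $m_s$-subset of $A_{s+1}$ has nonempty parent sets. These are independent marked $\rho$-random subsets of $A_s$, conditioned to be nonempty.

Define $P_0$ in the same way, but with $m_s\sim\mathrm{Bin}(a_{s+1},p'_s)$, where

$$
p'_s=n_sp_s/a_{s+1}\le d/\Delta\le1/10 .
$$

Under $P_0$ all parent sets are independent, so $P_0$ is a product law.

Write kl for binary relative entropy. The method of types and the inequality $\mathrm{kl}\le\chi^2$ give

$$
-\log\mathbb P(\mathrm{Bin}(a,p)=m)\le\log(a+1)+a\,\mathrm{kl}(m/a\,\|\,p)\le\log(a+1)+\frac{(m-ap)^2}{ap(1-p)} .
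$$

The two binomials have the same mean, and the conditioning event has probability at least $1-N^{-12}$. So the last term has expectation at most $2$ under $P_1$. It follows that

$$
\mathrm{KL}(P_1\|P_0)\le t(\log N+2).\tag{1}
$$

Let $\omega'\sim P_0$ be independent of $\omega$, and let $K$ be the union of the two edge sets. Let $\mathcal E$ be the event that $K$ has maximum degree at most $4\Delta$.

Under $P_0$, the number of children of a node in $A_s$ is binomial with mean $a_{s+1}p'_s\rho/p_s=n_s\rho\le d$. The number of edges of the second kind at a node is also binomial with mean at most $d$. A parent set has more than $\Delta$ elements with probability at most $(p'_s/p_s)N^{-13}\le N^{-12}$. So, except with probability $O(N^{-11})$, the degrees are at most $3\Delta$ in $\omega'$ and at most $\Delta$ in $\omega$. Thus $\mathbb P(\mathcal E^c)=O(N^{-11})$.

**Step 4: Bob rarely reads any given coordinate.** Let Bob's randomness $R$ consist of independent uniform permutations $\sigma_0,\dots,\sigma_t$ of the nodes, together with the permutations that order his layers. His roots are the first $r$ entries of $\sigma_0$. He pads layer $s$ with the first available entries of $\sigma_s$. These lie among its first $a_0+\dots+a_s\le2a_s$ entries. In Alice's labeling the overlap is a function $O(\omega,R)$, which we set to a special symbol if Bob aborts.

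Let $S$ be the union, over $0\le s\le t$, of the $K$-balls of radius $t-s$ around the first $2a_s$ entries of $\sigma_s$. In every hybrid of $\omega$ and $\omega'$, Bob's nodes lie in $S$, and so do all $K$-neighbors of his interior nodes.

Assign an owner to each coordinate. A node owns its mark and its parent set, and a pair is owned by a fixed one of its endpoints. Let $J$ be the set of coordinates owned by nodes of $S$. A coordinate outside $J$ affects only marks outside $S$ and edges of $K$ with an endpoint outside $S$. Bob never encounters these, so condition (i) of Lemma 2 holds.

On $\mathcal E$, a $K$-ball of radius $j$ has at most $2(4\Delta)^j$ nodes. Hence every node $v$ satisfies

$$
\mathbb P_R(v\in S)\le\sum_{s=0}^t2(4\Delta)^{t-s}\,\frac{2a_s}n\le\frac{16}3\,\frac{r(4\Delta)^t}n\le\delta .\tag{2}
$$

This is condition (ii).

**Step 5: conclusion.** Let $Y$ be a function of $V_A$ with at most $2^b$ values. Apply Lemma 2 with (1), pass to $\widetilde{\mathbb P}$, and use (F2). This gives

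$$
H^2\big(\mathcal L(Y,O),\mathcal L(Y)\otimes\mathcal L(O)\big)\le C\delta\big(b+(t+1)\log N\big)
$$

under $\widetilde{\mathbb P}$. By symmetry the same holds for functions of $V_B$. Step 2 and Lemma 1 prove the bound with $b$ in place of the minimum.

For the other term of the minimum, (2) gives $\widetilde{\mathbb P}(M\ne\emptyset)\le C|\mathbb A|\delta$. Given $M=\emptyset$, the views are independent by Step 2. By (F2), their joint law is within $3C|\mathbb A|\delta$ of the product of its marginals. Since $\Delta\le11d$, this proves the bound with $rd^t$. ∎

## C Proof of the hardness results

### C.1 Proof of Theorem 1

We may assume $\varepsilon_1\le1$, and hence $N-T-1\ge N/2$. Put

$$
b=\min\{1+TB,\ d^{T-1}\}+\log N,\qquad c_t=C_0^{t+1}d^t/N,
$$

where $C_0\ge2$ is the constant of Lemma 3.

**Responders.** A rooted tree of depth at most $t\le T-1$, carrying host marks, defines a *depth-$t$ responder*. It simulates the tree attached to an outside parent, as follows.

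It receives the parent's type and the mark of the connecting edge, and replies with one bit saying whether that edge is kept. Then, for $s=0,\dots,t$, it announces the state $h^{(s)}$ of its root and, if $s<t$, receives the parent's state at time $s$. It computes its states by running the network on the kept edges.

A responder emits at most $1+TB$ bits. A depth-$t$ responder can be simulated from the marks at its root and on the root's edges, by interacting with the depth-$(t-1)$ responders of the children.

Define the *distance* between two random families of responders as the largest total variation distance between the outputs of an adaptive interrogator. The interrogator may use independent randomness. This distance satisfies the triangle inequality. It does not increase when the same independent responders are appended to both families, because the interrogator can simulate them.

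**Path trees.** Let $\mathcal P_0(\mathsf G,v)$ be the marked node $v$. Let $\mathcal P_t(\mathsf G,v)$ have root $v$ and one subtree $\mathcal P_{t-1}(\mathsf G-v,u)$ for each neighbor $u$, attached with the mark $U_{vu}$. This tree is determined by the $t$-view from $v$.

**Separating the neighbors.** Fix $n\in[N/2,N]$ and $t\le T-1$. Take the responders of $\mathcal P_t(\mathsf G_n,u_1),\dots,\mathcal P_t(\mathsf G_n,u_m)$, for a uniform tuple of distinct nodes. Let $\Phi_t(m)$ be their distance from $m$ independent responders with the same marginal law. We claim that

$$
\Phi_t(m)\le3c_t\,b\,m^2 .\tag{3}
$$

This is trivial for $m\le1$. Otherwise split the tuple into parts of sizes $r=\lceil m/2\rceil$ and $r'=\lfloor m/2\rfloor$. Choosing the two parts independently costs at most $rr'/n\le c_tbr^2$.

Give one part to Alice and the other to Bob, who ignores one root if $r'<r$. Make the interrogator's randomness public. Its queries are then determined by the earlier replies, so the interaction is a protocol with at most $2r(1+TB)$ bits. By Lemma 3, moving the two parts to independent graphs costs at most $2c_tbr^2$. We can then treat the parts one at a time. Thus

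$$
\Phi_t(m)\le3c_tbr^2+\Phi_t(r)+\Phi_t(r').
$$

Since $r\le2r'$, we have $2r^2+r'^2\le m^2$, and (3) follows by induction.

**Induction on depth.** Let $e_t$ be the distance between the responder of $\mathcal P_t(\mathsf G_{N-1-T+t},v)$ and that of a depth-$t$ Galton–Watson tree with $\mathrm{Poisson}(d)$ offspring and i.i.d. host marks. Then $e_0=0$.

Let $t\ge1$. The degree $m$ of $v$ is binomial, with $\mathbb Em\le d$ and $\mathbb Em^2\le2d^2$. Its law is within $(T+2)\rho$ of $\mathrm{Poisson}(d)$. Given $m$, the neighbors of $v$ form a uniform tuple in the host graph with $v$ deleted. That graph is independent of the tuple and of the marks at $v$ and on its edges.

Let the interrogator simulate $v$. Make the $m$ child responders independent by (3). Replace them one at a time by tree responders, and then replace the law of $m$. This gives

$$
e_t\le6c_{t-1}bd^2+d\,e_{t-1}+(T+2)d/N .
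$$

Dividing by $d^{t+1}$ and summing over $t$ yields

$$
e_{T-1}\le C^T\,b\,d^T/N .\tag{4}
$$

**The two roots.** The embedding of a node equals the embedding at the root of its tree of non-backtracking walks of length at most $T$. In the host graph, that tree for node $1$ equals $\mathcal P_T(\mathsf G_N-2,1)$, unless such a walk reaches node $2$ or revisits a node. Counting walks up to the first such event bounds its probability by $\sum_{s=1}^T(s+1)d^s/N$. The same holds with the two nodes exchanged.

Let the interrogator simulate nodes $1$ and $2$, drawing their marks itself. It interacts with the depth-$(T-1)$ responders of their neighbors in $\mathsf G_N-\{1,2\}$, and outputs $(X_1,Z_1,X_2,Z_2)$.

Up to an error $d^2/N$, these neighbors form a uniform tuple of distinct nodes. Its length $m$ satisfies $\mathbb Em\le2d$ and $\mathbb Em^2\le6d^2$. The same three replacements cost at most

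$$
18c_{T-1}bd^2+2d\,e_{T-1}+2(T+2)d/N .
$$

By (4), the total error is at most $C^Tbd^{T+1}/N$.

After the replacements we have two independent marked Galton–Watson trees. By Poisson thinning, the kept component of each root is the tree of Definition 4. Absorbing the factor $T$ in $b$ into $C^T$ proves the theorem. ∎

### C.2 Proof of Theorem 2

Apply Lemma 3 with $n=N$, $r=1$ and $t=T$. Let $i,j$ be the two roots, and draw public independent types $x,y\sim\mu$. Alice overwrites $X_i$ by $x$ in her view and announces the resulting embedding of $i$. Bob does the same with $j$ and $y$. This protocol uses $2B_{\rm out}$ bits.

With independent graphs, its outcome has law $\mathcal L(X_1,Z_1)^{\otimes2}$.

With one graph, the host distance between $i$ and $j$ exceeds $T$ except with probability at most $(T+1)d^T/N$. When it does, the announcements are the embeddings in the graph with both types overwritten. Given $i\ne j$, those types and embeddings have law $\mathcal L(X_1,Z_1,X_2,Z_2)$. Lemma 3 gives the result. ∎

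### C.3 Proof of Corollary 1

(a) Let $Q_t(x)$ be the law of the depth-$t$ Poisson tree with root type $x$, with features and seeds kept and types erased. The subtrees at the children of the root form a Poisson process whose intensity on a set $E$ is $d\,\mathcal W[Q_{t-1}(\cdot)(E)](x)$. By induction, $x\mapsto Q_t(x)$ is $\mathcal C$-measurable.

So, for two independent trees, the function

$$
\bar\eta(x,y)=\mathbb E[\eta(Z_1,Z_2)\mid X_1=x,X_2=y]
$$

is $\mathcal C\otimes\mathcal C$-measurable. By Jensen's inequality the risk on trees is at least $\|\bar\eta-W\|_2^2\ge\|W_{\rm col}-W\|_2^2$. The loss lies in $[0,1]$, so Theorem 1 changes it by at most $\varepsilon_1$.

(b) Applying $g\in\Gamma$ to all types preserves the model and the observed data. Hence $\mathcal L(Z_1\mid X_1=x)$ is constant on orbits. Under the product law of Theorem 2, $\bar\eta$ is therefore $\Gamma$-invariant in each argument. The function $W_{\rm orb}$ is the orthogonal projection of $W$ onto such functions. Conclude as in (a).

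(c) Here $\mathcal C$ is trivial, so $Z^{\rm tree}$ is independent of $X$. For any set $E$, the variable $(W(X_1,X_2)/w-1)\mathbf 1\{(Z_1,Z_2)\in E\}$ has mean zero on independent trees. Its range has length at most $1/w$. By Theorem 1, the laws of positive and negative examples are within $\varepsilon_1/w$ in total variation. The area under the ROC curve exceeds $\frac12$ by at most this distance. ∎

## D Proof of Theorem 3

Under the hypotheses, $T\to\infty$, $C^T=N^{o(1)}$ and $d^{T+1}=N^{\tau+o(1)}$. If $\tau<\tau_1$, then $\varepsilon_1\to0$. If $\tau_1<\tau<\tau_2$, then $\tau<1-\gamma$ and $\varepsilon_2\to0$. Corollary 1 gives all the lower bounds.

It remains to come within an arbitrary fixed error of each value. Constants may now depend on $W$, $f$ and that error. Unused layers copy their input, and all predictions are clipped to $[0,1]$.

### D.1 Attaining the color average

This is the usual convergence to a continuous network, as in [1, 3]. Let $\mathcal A$ be the smallest set of continuous functions that contains $1$ and the coordinates of $f$, and is closed under $\mathcal W$ and under continuous functions of finitely many members.

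The set $\mathcal A$ is dense in $L^2(\sigma(\mathcal A))$, and $\|\mathcal Wg\|_\infty\le\|g\|_2$. So $\sigma(\mathcal A)$ has the closure property of Definition 5 and contains $\mathcal C$. Hence $W_{\rm col}$ is an $L^2$ limit of finite sums $\sum_jg_j(x)g'_j(y)$ with $g_j,g'_j\in\mathcal A$.

It suffices to show that each $g\in\mathcal A$ has uniformly bounded estimates $\hat g_v$ with $\hat g_v-g(X_v)\to0$ in probability, computed by a structural network of fixed depth with $O(\log N)$-bit states. We round to multiples of $1/N$ throughout. The property holds for the generators and is preserved by continuous functions.

For $\mathcal Wg$, use $d^{-1}\sum_{u\sim v}\hat g_u$, clipped at $\pm\|g\|_\infty$. Given $X_v$, the sum $d^{-1}\sum_{u\sim v}g(X_u)$ has mean $(1-1/N)\mathcal Wg(X_v)$ and variance $O(1/d)$. By exchangeability and Cauchy–Schwarz,

$$
\mathbb E\,\frac1d\sum_{u\sim v}|\hat g_u-g(X_u)|=\mathbb E\Big[\frac{\deg(v)}d\,|\hat g_v-g(X_v)|\Big]\to0 .
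$$

This proves the first case of the theorem.

### D.2 Attaining zero risk

Let $\beta'>0$ satisfy $\tau>\max\{\frac12,1-\beta'\}$. Choose $\tau'$ and $\nu>0$ with

$$
\max\{\tfrac12,1-\beta'\}<\tau'<\min\{\tau,1\},\qquad \nu<2\tau'-1,\qquad 1-\tau'+\nu<\beta' .
$$

Put $k=\lfloor\tau'\log_dN\rfloor$ and $q=N^{1-2\tau'+\nu}$. Then $k\to\infty$, $k=o(\log N)$, $d^k=N^{\tau'+o(1)}$ and $T-k\to\infty$.

**Sketches.** From its seed, each node draws a name of $\lceil3\log_2N\rceil$ bits, and independently becomes an *anchor* with probability $q$. The names are distinct with probability $1-o(1)$.

Let $L_s(v)$ list, by names, all walks of length at most $s$ from $v$ to an anchor. The state of $v$ at layer $s$ holds its name, anchor bit, rounded feature and $L_s(v)$. The list is computed by prefixing $v$ to the walks in its neighbors' lists, and adding the trivial walk if $v$ is an anchor.

Fix an integer $D$. If all degrees are at most $\Delta$, the expected size of $L_{k+D+1}(v)$ is at most

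$$
2q\Delta^{k+D+1}=N^{1-\tau'+\nu+o(1)} .
$$

Each walk takes $O(\log^2N)$ bits. Cap the lists at $N^{\beta'}/\log^3N$ walks, so that states fit in $N^{\beta'}$ bits.

By Markov's inequality, $L_{k+D+1}(v)$ is below the cap with probability $1-o(1)$. Moreover $|L_s(v)|\ge|L_{s-1}(u)|$ whenever $u=v$ or $u\sim v$. So on this event every list used in the computation at $v$ is below the cap. We may therefore analyze the uncapped lists.

**Estimators.** Let $I$ be a set of nodes of bounded size containing $u\ne v$. Let $N_\ell^I(u,v)$ count the self-avoiding paths $u=v_0,\dots,v_\ell=v$ whose interior avoids $I$ and for which $v_k$ is an anchor. For $2k\le\ell\le2k+D$, this count can be read from $L_{k+D}(u)$, $L_{k+D}(v)$ and the names in $I$.

**Lemma 4.** *For every $\varepsilon>0$ there are a fixed $D$ and coefficients $p_\ell$, depending on $N$ but not on $I$, such that*

$$
\widehat W_I(u,v)=\sum_{\ell=2k}^{2k+D}p_\ell\,\frac{N}{qd^\ell}\,N^I_\ell(u,v)
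$$

*satisfies $\limsup_N\mathbb E\big(\widehat W_I(u,v)-W(X_u,X_v)\big)^2\le\varepsilon$.*

*Proof.* Choose $\theta\in(0,\kappa)$ so that the eigenvalues of $\mathcal W$, counted with multiplicity, satisfy $\sum_{|\lambda|\le\theta}\lambda^2\le\varepsilon$. Let $\lambda_0,\dots,\lambda_D$ be the distinct eigenvalues of modulus greater than $\theta$, and let $\Lambda_0,\dots,\Lambda_D$ be their Lagrange basis polynomials. Define

$$
p(z)=\sum_\ell p_\ell z^\ell=\sum_{j=0}^D\lambda_j\,(z/\lambda_j)^{2k}\Lambda_j(z).
$$

Then $|p_\ell|\le C\theta^{-2k}=N^{o(1)}$ and $p(\lambda_j)=\lambda_j$.

Let $W^{(\ell)}$ be the kernel of $\mathcal W^\ell$, and put $K_s=\sum_\ell p_\ell W^{(\ell-s)}$ for $0\le s<k$. With $\lambda_*=\min_j|\lambda_j|>\theta$, we have

$$
|p(z)/z^{s+2}|\le C\theta^{-s-2}(\theta/\lambda_*)^{2k}\qquad(|z|\le\theta).
$$

At $z=\lambda_j$ the left side is at most $\theta^{-s-2}$. Since $W^{(\ell)}(x,y)=\langle W(x,\cdot),\mathcal W^{\ell-2}W(y,\cdot)\rangle$, the spectral theorem gives

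$$
\|K_s\|_\infty\le C\theta^{-s-2},\qquad \|K_0-W\|_2^2\to\sum_{|\lambda|\le\theta}\lambda^2\le\varepsilon .\tag{5}
$$

Condition on $X_u=x$ and $X_v=y$. All estimates below are uniform in $x,y$. Choosing $j=O(k)$ distinct nodes outside $I$ gives $N^j(1+O(k^2/N))$ possibilities. Hence

$$
\mathbb E\widehat W_I=K_0(x,y)+O(N^{-1+o(1)}).
$$

Expand $\mathbb E\widehat W_I^2$ over pairs of paths, of lengths $\ell$ and $\ell'$. Suppose their common nodes and edges form a forest with $s$ edges and $c$ components. The union then has $\ell+\ell'-s$ edges, and $\ell+\ell'-s-c$ nodes other than $u,v$. The anchor requirements have probability at most $q$. So one intersection pattern contributes at most

$$
|p_\ell p_{\ell'}|\ d^{-s}N^{2-c}/q\tag{6}
$$

in absolute value.

Each component is specified by its positions in the two paths, its length and its orientation. There are thus at most $(2(2k+D+1)^3)^c$ patterns with $c$ components. We discard three classes:

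- If $c=1$, the paths coincide and $s\ge2k$. Then $d^{-s}N/q\le N^{-\nu+o(1)}$.
- If $c=2$ and $s\ge k$, then $d^{-s}/q\le N^{\tau'-1-\nu+o(1)}$.
- If $c\ge3$, then $N^{2-c}/q\le N^{3-c-\nu}$.

By (6), these contribute at most $N^{-\nu+o(1)}$ in total.

In the remaining pairs, the paths share an initial segment of $a$ edges and a final segment of $a'$ edges, with $s=a+a'<k$, and are otherwise disjoint. Their anchors are distinct. Summing over $\ell,\ell'$ before taking absolute values, the contribution of $(a,a')$ is

$$
d^{-s}\iint W^{(a)}(x,x')\,K_s(x',y')^2\,W^{(a')}(y',y)\,\mu(\mathrm dx')\mu(\mathrm dy')+O(N^{-1+o(1)}),
$$

where a segment of length zero means evaluation at its endpoint.

The term $s=0$ is $K_0(x,y)^2$. By (5), the other terms sum to at most

$$
C\sum_{s\ge1}(s+1)(d\theta^2)^{-s}+o(1)=o(1).
$$

Thus $\mathbb E(\widehat W_I-K_0(x,y))^2\to0$, and (5) finishes the proof. ∎

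If $\tau>\tau_2$, take $\beta'=\min\{\beta,\gamma\}$. Output the state at layer $k+D$, and let $\eta$ compute $\widehat W_{\{1,2\}}(1,2)$. The limiting risk is at most $\varepsilon$. This proves the third case for positional networks.

### D.3 Attaining the orbit average

Let $F$ be a loopless multigraph on $\{0,\dots,m\}$, with a monomial $g_a$ in the coordinates of $f$ attached to each vertex $a$. Define the rooted density

$$
t_F(x_0)=\int\prod_{ab\in F}W(x_a,x_b)\prod_{a=0}^mg_a(x_a)\ \mu(\mathrm dx_1)\cdots\mu(\mathrm dx_m).
$$

We use the following form of the Lovász–Szegedy characterization [21]. We include a proof because our model has features.

**Lemma 5.** *If $t_F(x)=t_F(x')$ for every $F$, then $x$ and $x'$ lie in the same $\Gamma$-orbit.*

*Proof.* Draw $x_1,x_2,\dots$ i.i.d. from $\mu$. Consider the array of all $W(x_a,x_b)$ with $a\ne b$ and all $f(x_a)$. It has the same moments, and hence the same law, for $x_0=x$ and for $x_0=x'$.

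Almost every sequence is equidistributed for $\mu$. The two sets of arrays arising from equidistributed sequences are analytic and have full measure, so they intersect. We obtain equidistributed sequences $(x_a)$ and $(x'_a)$, starting at $x$ and $x'$, with equal arrays.

Both sequences remain dense after deleting finitely many terms. So the arrays determine the distances, and $\varrho(x_a,x_b)=\varrho(x'_a,x'_b)$. The map $x_a\mapsto x'_a$ therefore extends to a surjective isometry. It preserves $W$ and $f$ by continuity, and $\mu$ by equidistribution. ∎

The functions $t_F$ are continuous, include the constant $1$, and are closed under products by gluing at vertex $0$. By Lemma 5 and the Stone–Weierstrass theorem, $W_{\rm orb}$ is a uniform limit of linear combinations of the functions $t_F(x)t_{F'}(y)$. It is therefore enough for each node to estimate finitely many values $t_F(X_v)$ in $L^1$. After clipping and rounding, these take a bounded number of bits.

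Let $\tau>\tau_1$, and build the sketches with $\beta'=\beta$. At layer $k+D+1$, the node $v=u_0$ computes

$$
\hat t_F(v)=d^{-m}\sum_{\substack{u_1,\dots,u_m\sim v\\ \text{distinct}}}
\frac{\prod_{ab\in F}\widetilde W(u_a,u_b)\prod_{a=0}^mg_a(X_{u_a})}{\prod_{a=1}^m\widetilde W(v,u_a)} .
$$

Here $\widetilde W$ is $\widehat W_I$ clipped to $[\kappa,1]$, with $I=\{u_0,\dots,u_m\}$. Rounding the features causes an $o(1)$ error.

First replace $\widetilde W$ by the true values of $W$. Given $X_v$, the sum then has mean $t_F(X_v)+o(1)$. Its variance is $O(1/d)$, because disjoint tuples are independent and tuples sharing $j\ge1$ nodes contribute $O(d^{-j})$.

Each summand is a Lipschitz function of its $\widetilde W$ entries. The paths counted by $\widehat W_I$ use no edge inside $I$. So, given the types, these entries are independent of the $m$ edges $vu_a$, which are all present with probability at most $\rho^m$. There are at most $N^m$ tuples, and $d^{-m}N^m\rho^m=1$. By Lemma 4, the replacement costs at most $C_F\sqrt\varepsilon+o(1)$ in $L^1$, where $C_F$ does not depend on $\varepsilon$.

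Since $\varepsilon$ is arbitrary, this proves the second case for positional networks.

### D.4 Removing the random features

The *signature* of a node is the multiset of its neighbors' degrees.

**Lemma 6.** *Under the hypotheses of Theorem 3, all signatures are distinct with probability $1-o(1)$.*

*Proof.* Fix $u\ne v$ and condition on all types. Expose the edges at $u$ and $v$. Let $S$ be the set of nodes other than $v$ that are adjacent to $u$ and not to $v$. Let $S'$ be the set of nodes other than $u,v$ that are adjacent to neither. Except with probability $e^{-\Omega(d)}$, we have $\kappa d/4\le|S|\le\Delta$ and $|S'|\ge N-2\Delta-2$.

Expose all remaining edges except those between $S$ and $S'$. This fixes the signature of $v$ and the degrees of the neighbors of $u$ outside $S$. The degrees in $S$ are now independent. Each is a constant plus a Bernoulli sum of variance at least $\kappa d/2$.

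Put $m=\lceil\log N\rceil$. The inequality $|1-p+pe^{i\vartheta}|\le\exp(-2p(1-p)\sin^2(\vartheta/2))$ bounds every nontrivial Fourier coefficient of such a degree modulo $m$ by $\exp(-4\kappa d/m^2)\le N^{-\kappa}$. So every residue has probability at least $1/(2m)$.

We may thus generate each residue by tossing a fair coin and, on heads, drawing it uniformly. Except with probability $e^{-\Omega(d)}$, the number $j$ of heads is at least $\kappa d/16$.

Condition on the coins and on the other residues. Equal signatures force the counts of the $j$ uniform residues to equal one specified vector. These counts have the law of $m$ independent $\mathrm{Poisson}(j/m)$ variables conditioned on having sum $j$. Each Poisson point mass is at most $(m/j)^{1/2}$, and the conditioning event has probability at least $1/(e\sqrt j)$. The specified vector therefore has probability at most

$$
e\sqrt j\,(m/j)^{m/2}=N^{-\omega(1)} .
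$$

A union bound over $u,v$ finishes the proof. ∎

The networks of Sections D.2 and D.3 use the seed only to draw a name and an anchor bit. Draw a random lookup table that assigns such a pair independently to every possible signature. Prepend two layers: the first computes degrees, and the second applies the table to the signature. These layers have $O(\log N)$-bit states, and they fit in the depth budget because $T-k\to\infty$.

Condition on the types and on any graph with distinct signatures. The table then gives the nodes independent pairs with exactly the law that the seeds gave. By Lemma 6, the risk averaged over tables is at most the positional risk plus $o(1)$. Some fixed table does at least as well as this average, and with that table the network is structural.

The three upper bounds therefore hold for $\mathcal R_N^{\rm str}$. The lower bounds hold for $\mathcal R_N^{\rm pos}\le\mathcal R_N^{\rm str}$, which completes the proof of Theorem 3. ∎
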